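# Near-Minimax Regret for Pricing Distributed Machine Learning Jobs with Arbitrary Arrivals, Unknown Budgets and Known Runtime Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A cloud provider quotes prices to $N$ distributed machine learning (ML) jobs, which rent workers of $K$ types and parameter servers (PSs) of $M$ types. It observes only whether each quote is accepted. We bound the regret against the true expected profit of the best fixed prices, blocking included. The job sequence is arbitrary but fixed in advance. Budgets are independent, lie in $[0,1]$, and have an unknown law for each of $J$ request classes. Runtimes are bounded, with laws that are known given the placement. Suppose the provider knows that at most $S$ jobs can be admitted in total, and at most $\Gamma$ within one maximal runtime. We achieve regret $\tilde O(J^{1/3}S^{2/3}+\sqrt{J\Gamma S})$ and show that both terms are necessary. Against fixed unit prices we also achieve $\tilde O((K+M)^{1/3}N^{2/3}+\mathrm{poly}(J,\Gamma))$, whose first term is optimal up to logarithms. The lower bounds show that the guarantee stated by Zhou, Zhang, Lui and Li cannot hold for arbitrary arrivals. Our algorithms take exponential time, and polynomial time is impossible unless NP = RP.

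***Index Terms*—** Dynamic pricing, reusable resources, online placement, minimax regret.

## I. Introduction

A distributed ML job rents workers and PSs together and holds them for a time that depends on their placement. Each sale therefore changes which later jobs can be served. A provider who does not know the users' budgets must learn prices while managing this effect.

Zhou, Zhang, Lui and Li [1] formulated this problem and proposed the algorithm DPS. For $T$ time slots and capacities at most $C_{\max}$, their Theorem 3 states a regret of
$$O\big[(K+M)\big((N\log N)^{1/2}+(TC_{\max}\log N)^{2/3}\big)\big]\tag{1}$$
against the best fixed unit prices. Their analysis treats the demand for each resource as a function of its own price, although a user accepts or declines the whole bundle. It replaces capacity at each moment by a supply aggregated over time. Its last step also assumes $C\log N\ge\sqrt T$ for every capacity $C$.

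This leaves the following question: *what is the optimal regret when bundles, placement and blocking are treated exactly, for every capacity and every arrival pattern?*

We answer it for independent budgets in $[0,1]$, a job sequence fixed in advance, and bounded runtimes with known laws. Sec. III defines the number of classes $J$ and the known admission bounds $S$ and $\Gamma$.

First, we give an algorithm with regret
$$O\big((J\log N)^{1/3}S^{2/3}+\sqrt{J\Gamma S}\,\log^2N\big),$$
even against a benchmark that prices each class separately (Theorem 1). It needs no lower bound on capacity, and $N$ enters only through logarithms. If $K$, $M$, job sizes and runtimes are bounded by constants, the bound is $O((TC_{\max})^{2/3}\log^{1/3}N+C_{\max}\sqrt T\log^2N)$.

Second, against the benchmark of [1] we obtain regret
$$\tilde O\big((K+M)^{1/3}N^{2/3}+\Gamma^6J^{19}\big)$$
(Theorem 2). Up to logarithms, the first term is $\rho^{2/3}$ times the second term of (1), where $\rho=N/((K+M)TC_{\max})$. We have $\rho\le1/2$ whenever the cluster could serve all jobs. The additive term is large, so this is a result for long horizons.

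Third, we prove lower bounds that match, up to logarithms, both terms of Theorem 1 and the first term of Theorem 2 (Theorem 3). One consequence is that every algorithm can be forced to have regret $\Omega(T^{3/2})$ with $C_{\max}=T$, on instances where (1) is $\tilde O(T^{4/3})$. So (1) needs an arrival assumption that [1] does not state, and our term $C_{\max}\sqrt T$ cannot be removed.

Finally, unlike DPS, our algorithms are not efficient. Theorem 4 shows that this is unavoidable unless NP = RP.

Sec. II reviews related work and Sec. III gives the model. Secs. IV and V present the two algorithms, Sec. VI gives the lower bounds, and Sec. VII concludes. Proofs are in the Appendix.

## II. Related Work

### A. Dynamic Pricing with Unknown Demand

Kleinberg and Leighton [2] established the exponent $2/3$ for unlimited supply. Babaioff et al. [3] obtained regret $O((k\log n)^{2/3})$ for $k$ items and $n$ buyers. Zhang et al. [4] applied bandit pricing to cloud instances, and [1] builds on their work. Zhang, Wang and Luo [5] obtain the exponent $2/3$ with adversarially given inventory levels. Without capacity constraints, EXP4 [6] on a price grid gives $\tilde O((K+M)^{1/3}N^{2/3})$. Theorem 2 shows that this rate survives reusable capacity over long horizons.

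### B. Learning with Reusable Resources

Jia, Shi and Shen [7] and Weber, Bušić and Zhu [8] learn prices or admission rules under stationary arrivals.

The closest work on arbitrary arrivals is by Chawla et al. [9] and Emek et al. [10]. Both reduce stateful allocation to experts with switching costs, and we take from [9] the idea of paying a bounded cost to synchronize with a simulated policy. Their values may be adversarial, but they are reported to the provider, who can then simulate every policy. The bandit variant in [10] still reveals the transition function. For unknown job lengths, [9] modifies the benchmark by random restarts. Abbasi-Yadkori et al. [11] allow adversarial transitions under a mixing assumption. We have only accept/decline feedback, and we assume neither restarts nor mixing.

### C. Online Learning Tools

We use lazy multiplicative weights in the style of [12], multi-scale grids in the style of [13], and a weight-doubling argument modelled on Winnow [14]. The independence of randomized sequential ranks is a known fact from conformal prediction [15]. Our contribution is to use it to couple a real cluster with an exactly distributed simulation.

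## III. Problem Model

### A. System Model and Job Information

Workers of $K$ types and PSs of $M$ types are spread over physical servers, with at most $C_{\max}$ units of each type. Jobs $i=1,\dots,N$, where $N\ge3$, arrive in slots $t_1\le\dots\le t_N\le T$.

A job requests $d$ workers of a type $k$ and $d'$ PSs of a type $m$, with $1\le d,d'\le d_{\max}$. The tuple $(k,m,d,d')$ is its *class* $j_i$. It comes from a known list of $J\le KMd_{\max}^2$ classes. Arrival slots, classes and all other job parameters form an arbitrary sequence, fixed in advance and revealed one job at a time.

### B. Stochastic Assumptions

Budgets $v_i\in[0,1]$ are private and independent. For class $j$, the function $q_j(x)=\Pr[v_i\ge x]$ is unknown and arbitrary.

Conditioning on the demands in the model of [1] gives this form. That paper normalizes unit prices instead of budgets, which changes the money scale by a factor of at most $2d_{\max}$. Our comparisons with (1) treat $d_{\max}$ as a constant.

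### C. Runtime of Jobs

A job admitted in slot $t$ with runtime $\tau$ holds its resources in slots $t,\dots,t+\tau-1$. The runtime is drawn independently from a law on $\{1,\dots,\tau_{\max}\}$. This law is a known function of the job and its placement. The runtime formulas of [1], with known computation times, are deterministic special cases.

A *schedule* is a set of jobs, with placements and possible runtimes, that respects all capacities. The provider knows $N$, $\tau_{\max}$ and two integers $1\le\Gamma\le S\le N$ such that every schedule has

- at most $S$ jobs in total, and
- at most $\Gamma$ jobs arriving in any $\tau_{\max}$ consecutive slots.

With $\bar C=\min(K,M)\,C_{\max}$, one can always take $S=\min(N,T\bar C)$ and $\Gamma=\min(S,\tau_{\max}\bar C)$.

### D. Decisions and Regret

The provider either rejects an arriving job or quotes a total price for a feasible placement. Quotes are binding: the job pays and runs if its budget is at least the quote.

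Fix any *placement rule*, such as PA of [1]. It maps the running jobs, their placements and the new job to a feasible placement or a rejection. For a *price table* $\pi\in[0,\infty)^J$, let $\mathrm{Rev}(\pi)$ be the expected profit from quoting $\pi_{j_i}$ to every job that the rule can place. A table is *linear* if $\pi_{(k,m,d,d')}=dp_k+d'p'_m$ for nonnegative unit prices $p_k,p'_m$. Define
$$\mathrm{Reg}_{\rm tab}=\sup_\pi\mathrm{Rev}(\pi)-\mathbb E[\text{profit}],\qquad \mathrm{Reg}_{\rm lin}=\sup_{\pi\text{ linear}}\mathrm{Rev}(\pi)-\mathbb E[\text{profit}].$$
The regret of [1] is $\mathrm{Reg}_{\rm lin}$, which is at most $\mathrm{Reg}_{\rm tab}$. We write $\Lambda=6\ln N$, and $\tilde O$ hides powers of $\log(Nd_{\max})$.

### E. Challenges

One changed answer can alter the cluster's state for the rest of the horizon. Small errors in $q_j$ may therefore cause large errors in $\mathrm{Rev}(\pi)$. The provider also cannot reconstruct the state of another policy, because it never sees the answers to that policy's quotes.

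## IV. Algorithm Design and Analysis

*Main Idea:* We run a simulated *shadow cluster*, which jobs join with probabilities that we choose. These probabilities are known exactly, so every choice can be evaluated exactly. A *planner* learns the probabilities. A *pricer* makes real sales only to jobs that join the shadow. An estimation error then costs the payment of the job concerned and does not propagate.

### A. Algorithm Design

*1) Tapes:* A *tape* records the answers of one class to one price $z$. Write $q=q_j(z)$. The answers are grouped into consecutive *banks* of sizes $1,2,4,\dots$.

Let $s$ and $\hat q$ be the size and mean of the last completed bank. Let $\nu$ be the position of the next answer in the current bank. Put
$$l=\big(\sqrt{\hat q}-\sqrt{\Lambda/s}\big)_+^2,\qquad u=\min\big\{1,(\sqrt{\hat q}+\sqrt{\Lambda/s})^2\big\},$$
$$\bar u=\min\big\{1,(\sqrt u+\sqrt{\Lambda/\nu})^2\big\},\qquad W=\bar u-l.$$
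Initially $l=0$ and $u=1$.

**Algorithm 1: Serving a rate $a\in[0,1]$ on a tape**

1. Set $b=\max(a,\bar u)$. With probability $1-a/b$, reject the job and return $Y=0$.
2. Otherwise quote $z$. Let $\hat q_\nu$ be the mean of the current bank, including this answer.
3. Draw $U$ uniformly from $[0,\hat q_\nu]$ if the user accepted, and from $[\hat q_\nu,1]$ if not.
4. Return $Y=\mathbb 1\{U\le b\}$.

Until a bank is completed or abandoned, all other decisions see it only through its values $U$. The word *history* always refers to this restricted information.

*2) Planner:* A *plan* is a vector $\mathbf a\in\Theta=\{0,N^{-2},2N^{-2},\dots,1\}^J$. In its shadow cluster, each job $i$ that the rule can place joins with probability $a_{j_i}$. Let $\sigma_i(\mathbf a)$ be the probability that the rule can place job $i$. It can be computed when that job arrives.

Fix an integer $B\ge2\Gamma$ and cut the jobs into consecutive *blocks*. A block ends as soon as its jobs contain a schedule of size $B$.

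The pricer must meet two requirements.

- For each job $i$ it supplies a profit forecast $R_i(\cdot)$ with $0\le R_i(a)\le a$. The forecast depends only on jobs $1,\dots,i$ and on the history before the block of $i$.
- On a *request* with rate $a$, it quotes or rejects, and returns a bit $Y$ with $\Pr[Y=1\mid\text{history}]=a$.

Let $P_1$ be uniform on $\Theta$, and define
$$r_i(\mathbf a)=\sigma_i(\mathbf a)R_i(a_{j_i}),\qquad \bar r_i=\sum_{\mathbf a}P_i(\mathbf a)r_i(\mathbf a),\qquad P_{i+1}=P_i\,\frac{B+r_i}{B+\bar r_i}.\tag{2}$$

**Algorithm 2: Planner, upon job $i$**

1. If $i$ starts a block, draw a plan from $P_i$. Otherwise, with probability $\bar r_{i-1}/(B+\bar r_{i-1})$, draw a plan from the law proportional to $P_{i-1}r_{i-1}$. If no draw occurs, keep the current plan.
2. After a draw, rebuild the shadow by simulating the new plan on jobs $1,\dots,i-1$ with fresh coins. Then *pause* for slots $t_i,\dots,t_i+\tau_{\max}-1$.
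3. If the rule cannot place $i$ in the shadow, reject it and skip the remaining steps.
4. During a pause, reject the job and draw $Y\sim\mathrm{Bernoulli}(a_{j_i})$. Otherwise obtain $Y$ from a request with rate $a_{j_i}$. A sold job receives its shadow placement.
5. If $Y=1$, add $i$ to the shadow. It leaves with the real job if it was sold, and after a simulated runtime otherwise.

*3) Pricer:* Let $L$ be a power of two. Keep one tape for each class and each price in $\{0,1/L,\dots,1-1/L\}$.

At the start of a block, let $x_j(a)$ be the largest grid price $x$ such that every class-$j$ tape with price at most $x$ has $u\ge a$. Price $0$ qualifies, since its tape always has $u=1$. The forecast is $R_i(a)=a\,x_{j_i}(a)$.

For a request of class $j$ and rate $a$, let $x=x_j(a)$, and put $x^{(r)}=2^{-r}\lfloor2^rx\rfloor$ for $0\le r\le\log_2L$. Level $r$ is *confirmed* if the tape of $x^{(r)}$ currently has $l\ge(1-2^{-r})a$. Level $0$ is always confirmed. Serve the request as follows.

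- **Case 1.** If all levels are confirmed, use the tape of $x$.
- **Case 2.** If the first unconfirmed level is $r$ and its tape has $u\ge a$, use that tape.
- **Case 3.** If the first unconfirmed level is $r$ and its tape has $u<a$, use the tape of $x^{(r-1)}$.

### B. Discussion

When a pause ends, all real jobs sold before it have left. As long as every sale has $Y=1$, the real jobs are then a subset of the shadow jobs, with the same placements. Every quote is therefore feasible.

If a sale ever has $Y=0$, the provider serves that job and rejects all later ones. In the analysis we let the algorithm continue instead, ignoring real capacity. By Lemma 1, the two processes differ with probability $O(N^{-4})$. Events of such probability contribute $O(1)$ to every expectation below.

### C. Theoretical Analysis

**Theorem 1:** In the model of Sec. III, the algorithm above, with suitable $L$ and $B$, has
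$$\mathrm{Reg}_{\rm tab}=O\big((J\log N)^{1/3}S^{2/3}+\sqrt{J\Gamma S}\,\log^2N\big).$$

The proof has three steps. We analyze a tape, reduce the regret to two forecast errors, and bound those errors.

**Lemma 1:** Algorithm 1 has $\Pr[Y=1\mid\text{history}]=a$. On an event $\mathcal G$ of probability $1-O(N^{-4})$, the following hold for all tapes at all times.

(a) We have $l\le q\le u$, and every sale has $Y=1$.

(b) The sale probability $qa/b$ lies between $\min(a,q)-\frac abW$ and $\min(a,q)$.

(c) The sum of $W$ over the tape's first $Q$ quotes is $O(\sqrt{\Lambda qQ}+\Lambda^3)$.

*Proof:* See Appendix A. □

Fix a table $\pi$, and let $a^*_j$ be $q_j(\pi_j)$ rounded down to a multiple of $N^{-2}$. Define
$$D_1=\sum_i\sigma_i(\mathbf a^*)\big(\pi_{j_i}a^*_{j_i}-R_i(a^*_{j_i})\big),\qquad D_2=\sum_{\text{requests }i}\big(R_i(\text{rate of }i)-\text{payment of }i\big).$$
Thus $D_1$ measures how much the forecasts undervalue the benchmark, and $D_2$ how much they overvalue our own sales.

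**Lemma 2:** For any pricer meeting the two requirements, at most $S$ requests return $Y=1$, and at most $B$ do so in one block. Moreover,
$$\mathrm{Rev}(\pi)-\mathbb E[\text{profit}]\le\mathbb ED_1+\mathbb ED_2+O(\Gamma S/B+BJ\Lambda).$$

*Proof:* See Appendix B. □

Appendix C derives Theorem 1 from these lemmas.

## V. Extension to Learning Across Classes

Linear tables have only $n=K+M$ parameters, while $J$ can be as large as $KMd_{\max}^2$. A second pricer exploits this.

**Theorem 2:** In the model of Sec. III, there is an algorithm with
$$\mathrm{Reg}_{\rm lin}=\tilde O\big((K+M)^{1/3}N^{2/3}+\Gamma^6J^{19}\big).$$

If $J\le n$, this follows from Theorem 1 and $\sqrt{J\Gamma N}\le N^{2/3}+(J\Gamma)^2$. If $N<\Gamma^6J^{19}$, it is trivial. In the remaining case set
$$\epsilon=(n/N)^{1/3},\quad w=\frac1{\Gamma J^3},\quad\delta=w^2,\quad h_0=\frac{\epsilon J}n,\quad B=\lceil2\Gamma/\epsilon\rceil.$$
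Then $\epsilon\le\delta$.

The idea is to test only a random fraction of the prices at fine scales. If the benchmark's prices are often better than ours, some tests will find them. These finds single out the benchmark among the linear tables.

### A. Lotteries and Stations

A *lottery* chooses a price–rate pair $(x_k,a_k)$ with probability $\lambda_k$, for $k=1,2$, and serves it by Algorithm 1. Its *rate* is $\sum_k\lambda_ka_k$, and its *value* is $\mu=\sum_k\lambda_kx_k\min(a_k,q_j(x_k))$. A *run* uses one lottery repeatedly on new tapes, which are abandoned afterwards.

**Lemma 3:** There is $\kappa=\Theta(\Lambda^3)$ such that, with probability $1-O(N^{-4})$, the first $m$ requests of every run earn within $\kappa\sqrt m$ of $m\mu$, for every $m$.

*Proof:* See Appendix D. □

Split the jobs of each class into consecutive *cohorts* of $V=\lceil N/J\rceil$ jobs, the last possibly smaller. There are at most $2J$ cohorts.

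Each cohort begins with a *survey*, which makes $\lceil2\Lambda/\delta^2\rceil$ quotes at each price $z\in\{\delta,2\delta,\dots,1\}$. On a request with rate $a$, it makes the next quote and returns $Y=1$ with probability $a$. Otherwise it rejects and returns $Y=0$.

Let $\underline q(z)$ be the positive part of the empirical mean minus $\delta/2$. By Hoeffding's inequality, $q_j(z)-\delta\le\underline q(z)\le q_j(z)$ holds in all surveys with probability $1-O(N^{-4})$. We include this event and that of Lemma 3 in $\mathcal G$.

Write $\phi_{x,y}(a)=x\min(a,y)$ for $a\in[0,1]$. Let $f$ be the least concave majorant of the functions $\phi_{z,\underline q(z)}$, and let $f_{x,y}$ be that of $f$ and $\phi_{x,y}$. These majorants vanish at $0$ and have slopes in $[0,1]$.

Each value $f(\alpha)$ or $f_{x,y}(\alpha)$ is attained by mixing two points, which defines a lottery of rate $\alpha$. On $\mathcal G$, and provided $y\le q_j(x)$, that lottery has at least this value. Rounding $x$ down to a multiple of $\delta$ also gives, on $\mathcal G$,
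$$f\le f_{x,y}\le f+2\delta\qquad\text{whenever }y\le q_j(x).\tag{3}$$

**Lemma 4:** From $f$ one can compute a set $\mathcal N\subset[0,1]$ containing $0$ and $1$, with $|\mathcal N|\le8w/\epsilon$ and gaps at least $\epsilon/6$, that has the following property. Every concave $g$ with slopes in $[0,1]$ and $f\le g\le f+2\delta$ exceeds its linear interpolant on $\mathcal N$ by at most $\epsilon$.

*Proof:* See Appendix D. □

Each $\alpha\in\mathcal N\setminus\{0\}$ is a *station* of the cohort. Let $\ell_\alpha$ be its larger adjacent gap. A station holds an *incumbent* lottery of rate $\alpha$, a lower bound $\beta$ on that lottery's value, and a scale $h$. It starts with the lottery for $f(\alpha)$, with $\beta=f(\alpha)$ and $h=\delta$.

**Algorithm 3: One stage of station $\alpha$, repeated while $h\ge\epsilon$**

1. Let $Z=\{z\in h\mathbb Z\cap[0,1]:|z\alpha-\beta|\le9h+\ell_\alpha\}$.
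2. Draw prices from $Z$ uniformly without replacement, one at a time, and test each. Stop at the first pass, or after $\lceil|Z|\min(1,h/h_0)\rceil$ tests.
3. If a test passed, make its lottery the incumbent and set $\beta\leftarrow\beta+2h$.
4. Set $h\leftarrow3h/4$.

Once $h<\epsilon$, the station uses its incumbent in one final run.

A *test* of $z$ lasts exactly $2m-1$ requests to the station, where $m$ is the least power of two with $\kappa/\sqrt m\le h/2$. It proceeds as follows.

- Find the least $y\in[0,1]$ with $f_{z,y}(\alpha)\ge\beta+3h$. The test fails if there is none.
- Use the lottery for $f_{z,y}(\alpha)$ in runs of lengths $1,2,4,\dots,m$. The test fails when a completed run of length $m'$ has average profit below $\beta+3h-\kappa/\sqrt{m'}$.
- After a failure, serve the test's remaining requests by a run of the incumbent.

A test that does not fail passes. Its outcome is disclosed only after its last request.

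### B. Sharing Information

Cap each unit price at $1$ and round it down to a multiple of $\epsilon/(2d_{\max})$. Then cap each quote at $1$ and round it down to a multiple of $\epsilon$. This maps the linear tables to a set $\Pi$ with $\ln|\Pi|=\tilde O(n)$. Give each $x\in\Pi$ the initial weight $1/|\Pi|$.

Cut each class's price axis into half-open *bins* of length $h_0$. Let
$$\Xi=32J(w/\epsilon)\big(1+\log_{4/3}(1/\epsilon)\big),$$
which is at least twice the total number of stages. A bin $I$ of class $j$ is *heavy* if the tables with $x_j\in I$ have total weight at least $1/\Xi$. Otherwise it is *light*.

When a test of $z$ for class $j$ passes at a scale $h<h_0$, consider the at most two bins that meet $[z,z+h]$. For each such bin $I$ that is light, double the weights of all tables with $x_j\in I$.

Each doubling adds less than $1/\Xi$ to the total weight, so **the total weight never exceeds 2**. Heavy bins stay heavy, so each class has at most $2\Xi$ of them. Every multiple of $\epsilon$ in $[0,1]$ that lies in a heavy bin receives a *permanent* tape.

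During its survey, a cohort's *current forecast* is $\tilde R(a)=a$. Afterwards it is $\tilde R(a)=\min\{a,\max(R'(a),R''(a))\}$, where

- $R'$ linearly interpolates the stations' values $\beta+8h$, with $R'(0)=0$;
- $R''(a)$ is the largest $xa$ over permanent tapes of the class with price $x$ and $u\ge a$, or $0$ if there is none.

If $R''(a)>R'(a)$, serve the request on the maximizing tape. Otherwise forward it to one of the two points of $\mathcal N$ adjacent to $a$, chosen at random with mean $a$. The point $0$ rejects and returns $Y=0$.

The planner receives as $R_i$ the current forecast of $i$'s cohort at the start of the block. For a cohort that has not yet begun, this is $R_i(a)=a$. Both requirements on a pricer hold, and on $\mathcal G$ every sale has $Y=1$.

### C. Regret Analysis

**Lemma 5:** $\mathbb ED_2=\tilde O(\epsilon N+n/\epsilon^2+Jw^{-6})$.

*Proof:* See Appendix E. □

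**Lemma 6:** For every linear table, $\mathbb ED_1\le\tilde O(\epsilon N)$.

*Proof:* See Appendix F. □

*Proof of Theorem 2:* Since $\Gamma J\le1/\epsilon$, the last term in Lemma 2 is $\tilde O(\epsilon N+\epsilon^{-2})$. Add Lemmas 5 and 6, and use $\epsilon N=n/\epsilon^2=n^{1/3}N^{2/3}$ and $Jw^{-6}=\Gamma^6J^{19}$. □

## VI. Limits on Performance

**Theorem 3:** There is a constant $c_0$ with the following property. Let $J\ge2$ and $S\ge c_0J\Gamma$. Every algorithm, even one told the number of jobs in each class, has

(a) $\mathrm{Reg}_{\rm lin}=\Omega(J^{1/3}S^{2/3})$ on some instance with $K=J$, $M=1$ and $N\le S$;

(b) $\mathrm{Reg}_{\rm lin}=\Omega(\sqrt{J\Gamma S})$ on some instance with $K=\lfloor J/2\rfloor$, $M=2$ and $N\le2S$.

These instances have unit demands, unit runtimes, all capacities equal to $\Gamma$, and $T\le\lceil S/\Gamma\rceil$.

*Proof:* See Appendix G. □

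In this range, Theorem 1 is therefore optimal in $(J,S,\Gamma)$ up to powers of $\log N$. Workers and PSs are interchangeable in (a). Taking $J=\max(K,M)$ thus gives $\Omega((K+M)^{1/3}N^{2/3})$ for large $N$.

Now take $J=2$, $\Gamma=T$ and $S=T^2$ in (b). The regret is $\Omega(T^{3/2})$, whereas (1) is $\tilde O(T^{4/3})$. In [1] resources are released one slot later than here, which is handled by using every second slot.

**Theorem 4:** Fix $c>0$. Unless NP = RP, no algorithm running in time polynomial in $N,T,K,M,C_{\max}$ guarantees $\mathrm{Reg}_{\rm lin}\le\mathrm{poly}(K,M,C_{\max},\tau_{\max})\,N^{1-c}$.

*Proof:* See Appendix H. □

## VII. Conclusion

For arbitrary arrivals fixed in advance, independent bounded budgets and known bounded runtime laws, the minimax regret is $\tilde\Theta(J^{1/3}S^{2/3}+\sqrt{J\Gamma S})$ in the range of Theorem 3. Against unit prices it is $\tilde\Theta((K+M)^{1/3}N^{2/3})$ once $N$ exceeds a polynomial in $J$ and $\Gamma$.

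Three questions remain open. We do not learn unknown runtime laws. The additive term of Theorem 2 is not optimized. We also do not know whether $N$ can be replaced by $S$ in that theorem.

## Appendix

### A. Proof of Lemma 1

The decision to quote is made before the job's budget is used. So the answers in a bank are i.i.d. Bernoulli($q$), and we may generate all banks independently in advance.

We claim that $U_1,\dots,U_\nu$ are independent uniform variables that are jointly independent of $\hat q_\nu$. Given $\hat q_\nu$, the last answer is $1$ with probability $\hat q_\nu$, by symmetry. Hence $U_\nu$ is uniform and independent of $\hat q_\nu$. The pair $(\hat q_\nu,U_\nu)$ is a function of $\hat q_{\nu-1}$ and fresh randomness. By induction it is independent of $U_1,\dots,U_{\nu-1}$, which proves the claim.

While a bank is open, the history is a function of its earlier values $U$ and of variables independent of the bank. The next $U$ is thus uniform given the history, and $\Pr[Y=1\mid\text{history}]=(a/b)b=a$.

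The Chernoff bound and the inequality $\mathrm{KL}(p\|q)\ge(\sqrt p-\sqrt q)^2$ give
$$\Pr\big[|\sqrt{\hat q_\nu}-\sqrt q|>\sqrt{\Lambda/\nu}\big]\le2e^{-\Lambda}.$$
At most $N$ banks receive a quote, and each receives at most $N$. Let $\mathcal G$ be the event that no such deviation occurs.

(a) The bounds $l\le q\le u$ are immediate. A sale has $U\le\hat q_\nu\le\bar u\le b$.

(b) The upper bound holds because $b\ge\max(a,q)$. If $b=a$, the sale probability is $q$. If $b=\bar u$, it is $a-\frac ab(\bar u-q)\ge a-\frac abW$.

(c) Since $\nu\le2s$, we have $\sqrt{\bar u}\le\sqrt q+4\sqrt{\Lambda/\nu}$ and $\sqrt l\ge\sqrt q-3\sqrt{\Lambda/\nu}$. Both inequalities are trivial in the first bank. Hence $W\le14\sqrt{q\Lambda/\nu}+16\Lambda/\nu$. Over the first $Q$ quotes, $\sum\nu^{-1/2}=O(\sqrt Q)$ and $\sum\nu^{-1}=O(\Lambda^2)$. □

### B. Proof of Lemma 2

*Counting.* Between two draws, the requests with $Y=1$ belong to one shadow cluster. Pauses separate these groups in time, so all such requests together form a schedule. This gives the bounds $S$ and $B$.

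Take a schedule of size $B$ from each completed block, and delete the jobs arriving in that block's first $\tau_{\max}$ slots. The union of what remains is a schedule. So there are at most $S/(B-\Gamma)+1\le2S/B+1$ blocks.

*Law of the shadow.* Condition on the history before a block. This fixes $P_i$ and $r_i$ throughout the block. By (2), $P_{i+1}$ is exactly the mixture used in step 1 of Algorithm 2. So the plan at job $i$ has law $P_i$.

Condition also on all plans drawn in the block, which use only the planner's own coins. Every joining bit is conditionally Bernoulli with the planned rate. Every runtime has its prescribed law, whether it is real or simulated. The shadow therefore has exactly the law of the current plan's shadow cluster.

Consequently, the forecasts at the planned rates, summed over jobs that the rule can place in the shadow, have expectation $G=\mathbb E\sum_i\bar r_i$.

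*Pauses.* A forecast is at most the joining probability. At most $\Gamma$ jobs join a shadow during its pause. The expected number of draws is at most $2S/B+1+G/B$. Hence the forecasts of the requests have expected sum at least
$$(1-\Gamma/B)G-\Gamma(2S/B+1).$$

*Weights.* By (2), $P_{N+1}(\mathbf a^*)\le1$ and $t-t^2\le\ln(1+t)\le t$ for $t\ge0$, we have
$$\sum_i\bar r_i\ge(1-1/B)\sum_ir_i(\mathbf a^*)-B\ln|\Theta|.$$
Also $\sum_ir_i(\mathbf a^*)\le\sum_i\sigma_i(\mathbf a^*)a^*_{j_i}\le S$. It follows that
$$\mathbb E[\text{profit}]\ge\mathbb E\sum_ir_i(\mathbf a^*)-\mathbb ED_2-O(\Gamma S/B+BJ\Lambda).$$

*Rounding.* The cluster run by $\pi$ and the shadow of $\mathbf a^*$ can be coupled to agree with probability at least $1-1/N$. So $\mathrm{Rev}(\pi)\le\sum_i\sigma_i(\mathbf a^*)\pi_{j_i}a^*_{j_i}+1$. The definition of $D_1$ completes the proof. □

### C. Proof of Theorem 1

If $S<J\Gamma\Lambda^4$, the trivial bound $S$ suffices. Otherwise let $L$ be a power of two within a factor of two of $(S/(J\Lambda))^{1/3}$. Let $B=\lceil2\sqrt{\Gamma S/J}/\Lambda\rceil$, which is at least $2\Gamma$.

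*The error $D_1$.* If $\pi_j>1$, then $a_j^*=0$. Otherwise, on $\mathcal G$, every grid price $z\le\pi_j$ has $u\ge q_j(z)\ge a_j^*$. Hence $x_j(a_j^*)\ge\pi_j-1/L$, and $D_1\le S/L$.

*The error $D_2$.* Consider a request with forecast $xa$ that is served at price $z$. By Lemma 1(b), its expected loss is at most
$$(x-z)a+(a-q)_++\tfrac abW.$$

- In Case 1 this is at most $a/L+\frac abW$.
- In Case 2, the first two terms are each at most $a-l$. Since $b=\bar u\ge a$, we have $a-l\le\frac abW$. The loss is at most $3\frac abW$.
- In Case 3, level $r-1$ is confirmed. The loss is at most $2^{2-r}a+\frac abW$.

The rate $a$ is the conditional mean of $Y$. So by Lemma 2 the terms $a/L$ have expected sum at most $S/L$.

The factor $a/b$ is the probability of quoting. So the terms $\frac abW$ have the same expected sum as $W$ summed over all quotes. If tape $e$ makes $Q_e$ quotes, then $\mathbb E\sum_eq_eQ_e$ is the expected number of sales, which is $O(S)$. Lemma 1(c), Cauchy–Schwarz and Jensen's inequality bound this sum by $O(\sqrt{\Lambda JLS}+JL\Lambda^3)$.

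In Case 3, the tape of $x^{(r)}$ had $u\ge a$ at the start of the block. It has therefore completed a bank within the block. Level $r$ has $J2^r$ tapes, and each completes $O(\Lambda)$ banks. So Case 3 occurs at level $r$ in only $O(J2^r\Lambda)$ blocks, each with at most $B$ bits $Y=1$. The terms $2^{2-r}a$ thus have expected sum $O(JB\Lambda)$ per level, and $O(JB\Lambda^2)$ in all.

Lemma 2 now bounds the regret by
$$O\big(S/L+\sqrt{\Lambda JLS}+JL\Lambda^3+\Gamma S/B+JB\Lambda^2\big).$$
The first two terms are $O((J\Lambda)^{1/3}S^{2/3})$. The third is $O(\sqrt{JS}\,\Lambda^2)$, because $S\ge J\Lambda^4$. The last two are $O(\sqrt{J\Gamma S}\,\Lambda)$. □

### D. Proofs of Lemmas 3 and 4

*Lemma 3.* Assign to each request the width $W$ of its quote, or $0$ if it makes none. By Lemma 1(b), its conditional expected profit differs from $\mu$ by at most its conditional expected width. By Lemma 1(c), the first $m$ widths sum to $O(\sqrt{\Lambda m}+\Lambda^3)$.

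Azuma's inequality, applied to the profits and to the widths, adds $O(\sqrt{\Lambda m})$ with failure probability $O(e^{-\Lambda})$. Take a union bound over at most $N$ runs and $N$ values of $m$. □

*Lemma 4.* Cut $[0,1]$ into $1/w$ windows of length $w$. Let $c_k$ be the chord slope of $f$ on window $k$, and put $c_0=1$ and $c_{1/w+1}=0$.

On each window, the chord slopes of $g$ and $f$ differ by at most $2\delta/w=2w$. By concavity, all slopes of $g$ in window $k$ lie in $[c_{k+1}-2w,\,c_{k-1}+2w]$. The length $\gamma_k$ of this interval is at most $5$, and telescoping gives $\sum_k\gamma_k\le6$.

Cut window $k$ into $\lceil w\gamma_k/\epsilon\rceil$ equal parts, and let $\mathcal N$ be the set of endpoints. Each part has length at most $\epsilon/\gamma_k$, so the interpolation error is at most $\epsilon$. Since $\epsilon\le w^2$, each part has length at least $\epsilon/6$, and $|\mathcal N|\le6w/\epsilon+1/w+1\le8w/\epsilon$. □

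### E. Proof of Lemma 5

*Outdated forecasts.* A bin contains at most $J/n+1\le J$ multiples of $\epsilon$. So there are at most $2J^2\Xi=\tilde O(1/(\Gamma\epsilon))$ permanent tapes.

A current forecast changes only when a survey or stage ends, or when a permanent tape is opened or completes a bank. There are $\tilde O(1/(\Gamma\epsilon))$ such events. Before the first such event in a block, $R_i=\tilde R$. After it, $R_i(a)-\tilde R(a)\le a$, which is the conditional mean of $Y$. By Lemma 2, replacing $R_i$ by $\tilde R$ costs $B\cdot\tilde O(1/(\Gamma\epsilon))=\tilde O(\epsilon^{-2})$ in expectation.

*Surveys.* The expected loss is at most the number of survey quotes, which is $\tilde O(J\delta^{-3})=\tilde O(Jw^{-6})$.

*Permanent tapes.* Here $b=\bar u$, so a request loses at most $\frac abW$ in expectation. Lemma 1(c) and Cauchy–Schwarz give a total of $\tilde O(\sqrt{N/\epsilon}+1/\epsilon)=\tilde O(\epsilon N+\epsilon^{-2})$.

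*Stations.* For a forwarded request, $\tilde R(a)$ is at most the mean of $\beta+8h$ over the random choice of station, counting $0$ for the point $0$. So it suffices to compare each station's profit with $\beta+8h$.

On $\mathcal G$, a lottery that passes has $\mu\ge\beta+3h-2\kappa/\sqrt m\ge\beta+2h$. Hence incumbents always have value at least $\beta$. There are $O(Jw/\epsilon)=O(1/\epsilon)$ stations. By Lemma 3, their final runs lose at most $8\epsilon N+O(\kappa\sqrt{N/\epsilon})$ in total.

Within a test, a run of the tested lottery with length $m'\ge2$ starts only if $\mu\ge\beta+3h-2\kappa\sqrt{2/m'}$. So it loses at most $5hm'+O(\kappa\sqrt{m'})$. Including the first run and the incumbent's run, a test loses $O(hm+\kappa\sqrt m)=\tilde O(1/h)$, whether or not it is completed.

It remains to count tests. We have
$$|Z|\le1+\frac{18}\alpha+\frac2h\min\Big(1,\frac{\ell_\alpha}\alpha\Big).$$
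The gaps of $\mathcal N$ are at least $\epsilon/6$, so $\sum_\alpha1/\alpha=\tilde O(1/\epsilon)$. For consecutive stations $\alpha<\alpha'$ we have $\min(1,(\alpha'-\alpha)/\alpha)\le2\ln(\alpha'/\alpha)$. Hence $\sum_\alpha\min(1,\ell_\alpha/\alpha)\le1+4\ln(6/\epsilon)$.

At each scale $h\ge\epsilon$, a cohort therefore has $\sum_\alpha|Z|=\tilde O(1/\epsilon)$. It makes at most $|\mathcal N|+(h/h_0)\tilde O(1/\epsilon)$ tests at that scale. Summing over scales and cohorts, the tests lose
$$\tilde O\Big(\frac{Jw}{\epsilon^2}+\frac J{h_0\epsilon}\Big)=\tilde O(n/\epsilon^2).\qquad\square$$

### F. Proof of Lemma 6

Let $\mathbf x^*\in\Pi$ be the rounding of $\pi$. For every class, $a_j^*\le q_j(x_j^*)$ and $\pi_ja_j^*\le x_j^*a_j^*+2\epsilon$. It suffices to bound the sum of the *shortfalls* $(x^*_{j_i}a^*_{j_i}-R_i(a^*_{j_i}))_+$. Fix a cohort and drop the class index. Pathwise statements below hold on $\mathcal G$.

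*Step 1: Easy cases.* The shortfall is zero if, at the start of the block, the survey is unfinished or the bin of $x^*$ is heavy. If $x^*a^*\le f(a^*)$, the shortfall is at most $\epsilon$, by Lemma 4 and $\beta\ge f(\alpha)$.

So suppose $x^*a^*>f(a^*)$, and put $g=f_{x^*,a^*}$. The left derivative $c$ of $f$ at $a^*$ satisfies $0\le c\le f(a^*)/a^*<x^*$. The line of slope $c$ through $(a^*,x^*a^*)$ therefore dominates both $f$ and $\phi_{x^*,a^*}$. Hence $g(a^*)=x^*a^*$.

Consider only the stations $\alpha$ at the ends of a gap of $\mathcal N$ containing $a^*$. Both $g$ and $a\mapsto x^*a$ have slopes in $[0,1]$, so
$$|g(\alpha)-x^*\alpha|\le\ell_\alpha.\tag{4}$$
By (3) and Lemma 4, the shortfall is at most $\epsilon+\max_\alpha(g(\alpha)-\beta-8h)_+$.

*Step 2: Misses.* By (3), the inequality $g(\alpha)\le\beta+8h$ holds initially. A stage with a pass preserves it, since $\beta+8h$ is then unchanged. It can first fail only after a stage without a pass that began with
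$$\beta+6h<g(\alpha)\le\beta+8h.$$
Call a stage that begins in this way *critical*. Call it a *miss* if it ends without a pass while the bin of $x^*$ is light.

After a miss at scale $h$, we have $g(\alpha)-\beta\le8h$ forever, because $\beta$ never decreases. Since heavy bins stay heavy, the total shortfall over all cohorts is at most
$$\epsilon N+8V\sum_{\text{misses}}h.\tag{5}$$

In a critical stage, let $z^*=h\lfloor x^*/h\rfloor$. By (4), $|z^*\alpha-\beta|\le h+\ell_\alpha+8h$, so $z^*\in Z$. Moreover,
$$f_{z^*,a^*}(\alpha)\ge g(\alpha)-h\ge\beta+3h.$$
A test of $z^*$ therefore uses some $y\le a^*\le q(z^*)$. Its lottery has value at least $\beta+3h$, and it passes by Lemma 3.

Thus a miss never tests $z^*$. In particular a miss has $h<h_0$, since otherwise it would test all of $Z$.

*Step 3: Counting misses.* Call a test *eligible* if it satisfies both of the following.

(i) It starts in a critical stage with $h<h_0$ in which $z^*$ has not yet been tested.

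(ii) It is completed, and the bin of $x^*$ is light just before its outcome is disclosed.

A miss contains at least $|Z|h/h_0$ eligible tests.

Condition on the history before a test's price is drawn, without conditioning on $\mathcal G$. This history decides (i). Whichever price is drawn, the test returns i.i.d. Bernoulli($\alpha$) bits for a fixed number of requests, by Lemma 1. It has no other influence on the rest of the algorithm before it ends. So (ii) is conditionally independent of the price drawn.

Under (i), that price is $z^*$ with probability at least $1/|Z|$. Therefore
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{\text{misses}}\frac h{h_0}\Big]\le\mathbb E\sum_{\text{eligible tests}}\frac1{|Z|}\le\mathbb E\,\#\{\text{eligible tests of }z^*\}.$$

On $\mathcal G$, each eligible test of $z^*$ passes. Since $x^*\in[z^*,z^*+h]$, it doubles the weight of the table $\mathbf x^*$. That weight starts at $1/|\Pi|$ and never exceeds $2$. Over all cohorts together, there are thus at most $\log_2(2|\Pi|)=\tilde O(n)$ such tests.

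Since $V\le2N/J$, the expectation of (5) on $\mathcal G$ is at most $\epsilon N+\tilde O(Vh_0n)=\tilde O(\epsilon N)$. □

### G. Proof of Theorem 3

Both constructions use one physical server, and the benchmark prices PSs at zero.

(a) We use the lower bound of Kleinberg and Leighton [2]. For every large $Q$, there is a finite family of budget laws on $[0,1]$ with the following property. If a law is drawn uniformly from the family, every posted-price strategy facing $Q$ i.i.d. buyers has expected regret $\Omega(Q^{2/3})$ against the best fixed price. Choosing that price from the law, instead of in hindsight, changes the regret by only $O(\sqrt Q)$.

Give each worker type $Q=\lfloor S/J\rfloor$ jobs and an independently drawn law. Let at most $\Gamma$ jobs arrive per slot, so capacity never binds. The answers of one type carry no information about another. The expected regret is therefore $\Omega(JQ^{2/3})$, and some choice of laws attains it.

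(b) We adapt the standard random-walk lower bound for two experts, which [9] also has a counterpart of for welfare. Give each worker type $T_0=\lfloor(S/\Gamma-1)/K\rfloor$ slots of its own. In each such slot, $\Gamma$ jobs with PS type 1 and budget $1/2$ arrive first. Then, if a fair coin shows heads, $\Gamma$ jobs with PS type 2 and budget $1$ arrive.

All omitted jobs arrive in one final slot. The class counts are then constant, and that slot yields at most $\Gamma$.

In any other slot, an algorithm that sells to $y$ of the first $\Gamma$ jobs earns at most $y/2+(\Gamma-y)/2=\Gamma/2$ in expectation.

Suppose a worker type sees $H$ heads. The better of the prices $1/2$ and $1$ earns at least $\Gamma\max(T_0/2,H)$ on it. Khintchine's inequality gives
$$\mathbb E(H-T_0/2)_+=\tfrac14\mathbb E|2H-T_0|\ge\sqrt{T_0/32}.$$
So some outcome of the coins gives regret at least $\Gamma(K\sqrt{T_0/32}-1)=\Omega(\sqrt{J\Gamma S})$. □

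### H. Proof of Theorem 4

In unsplittable flow on a path, each task has an interval, a demand and a profit. One seeks a most profitable set of tasks that respects the edge capacities. This problem is strongly NP-hard even when all capacities are equal [16]. Take an instance with polynomially bounded integer data and largest profit $P$.

Use one worker type with the common capacity, and treat edges as slots. Each task becomes a job with the task's interval and worker demand. The job also needs one PS of a type private to that task. Its budget is the task's profit divided by $2P$. Repeat this job sequence $Q$ times in disjoint periods.

Price workers at zero. Price a task's PS at its budget if the task lies in a fixed optimal set, and at $1$ otherwise. This linear table earns the scaled optimum in every period.

An algorithm never earns more than this in a period. It earns at least $1/(2P)$ less unless its admitted set is optimal. For a polynomially large $Q$, the assumed regret is below $Q/(4P)$. With probability at least $1/2$, some period then exhibits an optimal set. Hence NP = RP. □

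## References

[1] R. Zhou, X. Zhang, J. C. S. Lui, and Z. Li, "Dynamic pricing and placing for distributed machine learning jobs: An online learning approach," *IEEE J. Sel. Areas Commun.*, vol. 41, no. 4, 2023.

[2] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. IEEE FOCS*, 2003.

[3] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins, "Dynamic pricing with limited supply," *ACM Trans. Econ. Comput.*, vol. 3, no. 1, 2015.

[4] X. Zhang, C. Wu, Z. Huang, and Z. Li, "Occupation-oblivious pricing of cloud jobs via online learning," in *Proc. IEEE INFOCOM*, 2018.

[5] M. Zhang, Y. Wang, and H. Luo, "Optimal nonparametric dynamic pricing with censored demand and adversarial inventory," 2026, *arXiv:2609.32949*.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

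[7] H. Jia, C. Shi, and S. Shen, "Online learning and pricing for network revenue management with reusable resources," in *Proc. NeurIPS*, 2022.

[8] L. Weber, A. Bušić, and J. Zhu, "Reinforcement learning and regret bounds for admission control," 2024, *arXiv:2406.04766*.

[9] S. Chawla, N. Devanur, J. Kulkarni, and R. Niazadeh, "Truth and regret in online scheduling," in *Proc. ACM EC*, 2017.

[10] Y. Emek, R. Lavi, R. Niazadeh, and Y. Shi, "Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes," in *Proc. NeurIPS*, 2020.

[11] Y. Abbasi-Yadkori, P. L. Bartlett, and C. Szepesvári, "Online learning in Markov decision processes with adversarially chosen transition probability distributions," 2013, *arXiv:1303.3055*.

[12] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

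[13] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *Proc. ACM STOC*, 2008.

[14] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, no. 4, 1988.

[15] V. Vovk, "Testing randomness online," *Statist. Sci.*, vol. 36, no. 4, pp. 595–611, 2021.

[16] P. Bonsma, J. Schulz, and A. Wiese, "A constant-factor approximation algorithm for unsplittable flow on paths," *SIAM J. Comput.*, vol. 43, no. 2, 2014.
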